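# Limits of Monotone Storage Placement in Distribution Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—When storage is ideal and all loads share a single-peak shape, Tang and Low proved that the loss-minimizing placement on a radial network begins at a threshold and grows, relative to load, towards the leaves. We determine how far this extends in a discrete linearized model with a common load shape and a binding budget. Consider three departures from the ideal case: several load peaks, round-trip losses, and a finite power rating. For positive loads, any one of them preserves the structure on every radial network, and any two can destroy it. For technologies described by a polytope, we give a necessary and sufficient condition for the structure to hold for all shapes. On any line and for any efficiency below one, every set of buses containing the last bus is the optimal set of storage sites for some load shape. This construction may need many peaks and leaves most of the budget at the last bus. Two weaker laws hold on lines for every convex technology: the share of storage beyond any bus is at least the share of load, and a monotone placement with $e$ times the budget matches the optimal loss.

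*Index Terms*—Energy storage, distribution networks, round-trip efficiency, counterexamples

## I. INTRODUCTION

Structural theorems on storage placement tell a planner where to look before detailed data are available. For instance, [3] shows that a generator bus attached by a single line needs no storage, whatever the storage characteristics; [4] studies the marginal value of networked storage through nodal prices; [5] gives conditions for submodularity; [6] analyzes resistive losses under random injections; [7] locates one battery of unlimited capacity.

The closest work is that of Tang and Low [1], [2], who minimize energy loss on a continuous tree whose loads have a common shape. For lossless storage with no power limit, they prove that storage occupies everything downstream of a threshold and that its marginal value never decreases towards the leaves. For single-peak shapes, they also prove that capacity per unit load never decreases towards the leaves. They leave out efficiency and power limits, expecting the ideal model to capture the broad structure.

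This paper finds the limits of that expectation. We keep the common shape and the linearized power flow, and change the storage device. There are three results.

First, an arbitrarily small round-trip loss removes all structure in front of the last bus of a line. On any given line, a suitable shape, possibly with many peaks, puts the capacities of the other buses in any prescribed proportions (Theorem 1).

Second, we identify what survives on lines for every convex technology (Theorem 2). Together, these two theorems determine exactly which sets of buses can be optimal sites for a lossy battery on a line.

Third, we characterize the polytopal technologies for which the conclusions of [1] hold on all radial networks and for all shapes (Theorem 3). We also classify batteries by efficiency, power rating and whether the load has a single peak (Theorem 4).

The condition in Theorem 3 is not new. It is the condition (MINSUB) of Burger et al. [8], studied further in [9], under which one-homogeneous functionals admit nonlinear spectral decompositions. Our sufficiency proof combines such a decomposition with a standard obstacle problem on the network. The link to storage placement, including the necessity of the condition, is new as far as we know.

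Section II gives the model, Sections III and IV state the results, and Section V solves a counterexample on a uniform continuous feeder. The remaining proofs are in the appendices.

## II. PROBLEM FORMULATION

### A. Network and Loads

The network is a tree with substation $0$ and buses $1,\dots,n$. For buses $i,j$, write $i\preceq j$ if $i$ lies on the path from $0$ to $j$. The line feeding bus $i$ has resistance $r_i>0$.

Time is a cycle of slots $t=1,\dots,T$ with durations $\tau_t>0$. We use the inner product $\langle p,q\rangle=\sum_t\tau_tp_tq_t$ and its norm. Bus $i$ consumes $\alpha_ip$, where $\alpha_i>0$ and the shape $p\in\mathbb R^T$ includes the mean load. The shape is *single-peak* if every set $\{t:p_t>y\}$ is an arc of the cycle. Put
$$A_i=\sum_{j\succeq i}\alpha_j,\qquad R_i=\sum_{k\preceq i}r_k,\qquad V_i=\sum_{k\preceq i}r_kA_k .$$

### B. Storage Model

A *technology* is a compact convex set $K\subset\mathbb R^T$ containing $0$. A device of capacity $B$ can inject any schedule in $BK$.

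The *battery* $K(\eta,\kappa)$ has round-trip efficiency $\eta\in(0,1]$ and power rating $\kappa\in(0,\infty]$ per unit capacity. It consists of the vectors $d-c$ for which there is a cyclic state of charge $b\in[0,1]^T$ with
$$b_t=b_{t-1}+\tau_t(\eta c_t-d_t),\qquad 0\le c_t,d_t\le\kappa,\qquad \eta\tau_tc_t\le1,\quad \tau_td_t\le1 .$$
The ideal device of [1] is $K(1,\infty)$. By changing the unit of time, we may assume $\kappa\in\{1,\infty\}$.

### C. Optimal Placement and Marginal Value

The placement problem is
$$\min_{U,B}\ J(U)=\tfrac12\sum_ir_i\|F_i\|^2\quad\text{s.t.}\quad F_i=\sum_{j\succeq i}(\alpha_jp-U_j),\quad U_i\in B_iK,\quad B_i\ge0,\quad\sum_iB_i\le B_{\rm tot}.\tag{1}$$
Define the price at bus $i$, and the arbitrage value of a price vector, by
$$\lambda_i=\sum_{k\preceq i}r_kF_k,\qquad \sigma(\lambda)=\max_{\nu\in K}\langle\lambda,\nu\rangle .$$
A maximizer $\nu$ is called *best* for $\lambda$. The marginal value $\mathrm{lmv}_i$ is the rate at which the minimal loss falls when capacity is added at bus $i$ to an optimal placement. The budget is *scarce* if $B_{\rm tot}>0$ and $\mu:=\max_i\sigma(\lambda_i)>0$ at the optimum.

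**Lemma 1.** *The optimal $U$ is unique and depends continuously on the loads, and $\mathrm{lmv}_i=\sigma(\lambda_i)$. For a scarce budget, an optimum satisfies $\sum_iB_i=B_{\rm tot}$ and*
$$U_i\in B_iK,\qquad\sigma(\lambda_i)\le\mu,\qquad\langle\lambda_i,U_i\rangle=\mu B_i\qquad\text{for all }i.\tag{2}$$
*Conversely, for each number $\mu>0$, at most one pair $(U,B)$ with $B\ge0$ satisfies (2), and it is the unique optimum for the budget $\sum_iB_i$.*

The conclusions of [1] correspond to the following properties, for all $i\preceq j$:

- **(P1)** $B_i^*>0$ implies $B_j^*>0$.
- **(P2)** $B_i^*/\alpha_i\le B_j^*/\alpha_j$.
- **(P3)** $\mathrm{lmv}_i\le\mathrm{lmv}_j$.

A *gap* is a pair $i\prec j$ with $B_i^*>0$ and $\mathrm{lmv}_j<\mu$, under a scarce budget. It forces $B_j^*=0$ and violates all three properties. By Lemma 1, a gap persists under small changes of the loads.

The next lemma evaluates $\sigma$ in our constructions.

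**Lemma 2.** *Let $K=K(\eta,\kappa)$.*

1) *If $\lambda_t\le w_t\le\lambda_t/\eta$ for all $t$, then $\sigma(\lambda)\le\sum_t(w_{t+1}-w_t)_+$.*

2) *Let the cycle consist of pairs $k=0,\dots,m$, each a valley slot with price $\eta z_k$ followed by a peak slot with price $a_k$. Suppose the battery can be filled in each valley and emptied in each peak, and*
$$a_0\ge\dots\ge a_m\ge z_0,\qquad 0\le\eta z_k\le a_k\quad\text{for all }k.\tag{3}$$
*Then $\sigma(\lambda)=\sum_k(a_k-z_k)_+$.*

We call $a_k-z_k$ the *margin* of pair $k$.

Our battery counterexamples do not rely on simultaneous charging and discharging. Their prices are positive, and for $\eta<1$, lowering $c_t$ by $\delta$ and $d_t$ by $\eta\delta$ would preserve $b$ and raise the earnings.

## III. MAIN RESULTS FOR LINE NETWORKS

In this section the network is the line $0-1-\dots-n$, with $n\ge2$.

### A. Arbitrary Profiles Under Round-Trip Losses

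**Theorem 1.** *Fix any line, any $\eta<1$, any $\kappa$, and any numbers $\pi_1,\dots,\pi_{n-1}\ge0$. For every sufficiently small $\epsilon>0$, there are time slots, a positive load shape and a scarce budget for which the battery $K(\eta,\kappa)$ has the following optimal placement.*

1) *$B_i^*=\epsilon\pi_i$ for $i<n$, and $B_n^*$ tends to a positive limit as $\epsilon\to0$.*

2) *$\mathrm{lmv}_i<\mu$ whenever $\pi_i=0$.*

*If $n\ge3$, $r_i=\alpha_i=1$ for all $i$, and $\pi=(1,0,\dots,0)$, one can also have $\mathrm{lmv}_2<(4/n)\,\mathrm{lmv}_1$.*

On a uniform feeder with identical loads, optimal storage can therefore occupy every other bus, or decrease steadily until the last bus. Property (P3) fails by an unbounded factor.

The mechanism is that a lossy battery at the last bus lowers the peak prices but ignores shallow valleys. Shallow cycles are then unprofitable near that bus, while they remain profitable near the substation. Different parts of the feeder prefer different schedules, although their loads have the same shape.

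### B. What Holds for Every Technology

**Theorem 2.** *Consider any line, technology, load shape and scarce budget.*

1) *For every bus $k$,*
$$\frac{1}{B_{\rm tot}}\sum_{i\ge k}B_i^*\ \ge\ \frac{A_k}{A_1}.$$

2) *There is a placement with $B_i/\alpha_i$ nondecreasing and total capacity at most $eB_{\rm tot}$, where $e=2.718\ldots$, that can be operated so that no line has a larger loss than at the optimum of (1).*

Part 1 explains why the last bus is exceptional in Theorem 1. It always receives storage, so the two theorems give an exact description of the possible sites.

**Corollary.** *Fix a line and a battery with $\eta<1$. As the time slots, the positive shape and the scarce budget vary, the sets $\{i:B_i^*>0\}$ are exactly the sets of buses that contain $n$.*

## IV. MAIN RESULTS FOR RADIAL NETWORKS

### A. General Technologies

**Theorem 3.** *Fix the time slots, and let the technology $K$ be a polytope. The following are equivalent.*

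1) *(P1)–(P3) hold for every radial network, every $p\in\mathbb R^T$ and every scarce budget.*

2) *No three-bus line has a gap, for any $p\in\mathbb R^T$ and any scarce budget.*

3) *Every face of $K$ contains the point of its affine hull nearest to the origin.*

In particular, a polytopal technology that guarantees one of (P1)–(P3) for all networks and shapes guarantees all three.

### B. Batteries

**Theorem 4.** *For the battery $K(\eta,\kappa)$, positive load shapes and scarce budgets, (P1)–(P3) behave as follows.*

| Battery | Single-peak shapes | All shapes |
|---|---|---|
| $\eta=1,\ \kappa=\infty$ | hold | hold |
| $\eta=1,\ \kappa<\infty$ | hold | fail with two peaks |
| $\eta<1,\ \kappa=\infty$ | hold | fail with two peaks |
| $\eta<1,\ \kappa<\infty$ | fail | fail |

*"Hold" means on every radial network, for every choice of slots. "Fail" means that, for every $(\eta,\kappa)$ in that row, some three-bus line with at most four slots has a gap.*

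The first row is the discrete counterpart of [1]. It includes (P2) for several peaks, which [1] supports by simulation. It also shows that the failures in the other rows are not caused by discretization.

## V. AN EXAMPLE ON A CONTINUOUS FEEDER

Theorem 1 uses small upstream capacities and possibly many peaks. The following example needs neither. It is set on the continuous line of [1], where sums over buses become integrals. The converse part of Lemma 1 holds there with the same proof.

Take the feeder $[0,14]$ with unit resistance and load density. Let $\eta<1$, $\kappa=\infty$ and $Z=90/(1-\eta)$. The day is:

| Slot | Night | Morning | Midday | Evening |
|---|---|---|---|---|
| Duration | $8/\eta^2$ | $1$ | $4/(5\eta^2)$ | $1$ |
| Load $p$ | $\eta(Z-90)$ | $Z$ | $\eta(Z-45)$ | $Z$ |

For $B_{\rm tot}=760$, the optimal capacity density is unique up to null sets and equals
$$B^*(x)=40\ \text{ on }[7,8],\qquad B^*(x)=144\ \text{ on }[9,14],\qquad B^*(x)=0\ \text{ elsewhere}.$$

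To verify this, let the devices on $[7,8]$ run two full cycles. Let those on $[9,14]$ fill at night and release half of their energy in each peak. The price satisfies $\lambda(0)=\lambda'(14)=0$, and $-\lambda''$ is the net load.

Let $g$ be the margin of the night–morning pair, and $G$ the sum of both margins. On $[0,7]$, $[7,8]$, $[8,9]$ and $[9,14]$, respectively,
$$-g''=90,\ 45,\ 90,\ 0,\qquad\qquad -G''=135,\ 0,\ 135,\ -27 .$$
Thus $G$ rises to $\mu:=135\cdot49/2=3307.5$ at $x=7$, is constant on $[7,8]$, and then decreases. The function $g$ rises until $x=9$ and is constant afterwards, with
$$g(9)=\int_0^9x\,(-g'')\,dx=2205+337.5+765=\mu .$$

The two peak prices are equal, and $g\ge0$. At every point, the valley net loads are positive and below the peak net load, so the same is true of the prices. Hence (3) holds and $\sigma(\lambda)=\max(g,G)\le\mu$. Every device earns $\mu$ per unit capacity, which proves (2).

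## VI. CONCLUSION

In the linearized model with a common positive shape, the monotone structure of [1] tolerates any one of multiple peaks, round-trip losses and power limits, but no two of them. For lossy batteries on a line, the only rule about the set of sites that holds for all shapes is that it contains the last bus.

Three questions remain open.

1) What is the best constant in part 2 of Theorem 2? We do not know whether $e$ is sharp.

2) Does a bound of that kind hold on trees?

3) How far can the marginal value fall along a line when the number of peaks is fixed?

## APPENDIX A: PROOFS OF LEMMAS 1 AND 2

*Proof of Lemma 1.* The optimal $U$ is the projection of $(\alpha_ip)_i$ onto a compact convex set, in a Euclidean norm determined by the resistances. This gives uniqueness and continuity. Moreover,
$$J(U')=J(U)-\sum_i\langle\lambda_i,U_i'-U_i\rangle+Q(U'-U),\tag{4}$$
where $Q$ is a positive definite quadratic form. So an optimal $U$ maximizes $\sum_i\langle\lambda_i,U_i'\rangle$ over the feasible set. That maximum is $\mu B_{\rm tot}$, while
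$$\langle\lambda_i,U_i\rangle\le B_i\sigma(\lambda_i)\le\mu B_i .$$
Both inequalities must therefore be equalities. This gives (2), and the budget is exhausted if $\mu>0$.

By (4), extra capacity $\epsilon$ at bus $i$ saves at most $\epsilon\sigma(\lambda_i)$. Running a best schedule on it saves that amount up to $O(\epsilon^2)$. Thus $\mathrm{lmv}_i=\sigma(\lambda_i)$.

If (2) holds and $U_i'\in B_i'K$, then (4) gives
$$J(U')+\mu\sum_iB_i'\ \ge\ J(U)+\mu\sum_iB_i+Q(U'-U).$$
This proves optimality and uniqueness of $U$. The capacities are then fixed by $\mu B_i=\langle\lambda_i,U_i\rangle$. ∎

*Proof of Lemma 2.* For part 1,
$$\langle\lambda,d-c\rangle\le\langle w,d-\eta c\rangle=\sum_tb_t(w_{t+1}-w_t)\le\sum_t(w_{t+1}-w_t)_+ .$$
For part 2, take $w=a_k$ on peak $k$ and $w=\min(z_k,a_k)$ on valley $k$. By (3), this $w$ is admissible and never rises from a peak to the next valley. Part 1 gives the upper bound. Running a full cycle in each pair with positive margin attains it. ∎

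## APPENDIX B: PROOF OF THEOREM 1

Let $S=\{i<n:\pi_i>0\}\cup\{n\}$. We first make all buses of $S$ equally valuable while all storage is at bus $n$. We then add the prescribed capacities.

*Step 1: supporting lines.* The polygonal chain through $(0,0),(R_1,V_1),\dots,(R_n,V_n)$ has slopes $A_1>\dots>A_n>A_{n+1}:=0$. For $j\in S$, choose $\omega_j\in(A_{j+1},A_j)$ and put
$$\ell_j(i)=\frac{V_i-\omega_jR_i}{V_j-\omega_jR_j}.$$
The numerator has a positive, strict maximum at $i=j$. Hence $\ell_j(j)=1$, and $\ell_j(i)<1$ for $i\ne j$.

Let $\Lambda=V_n/R_n$ and $\rho_i=1-\Lambda R_i/V_i$. Then $\rho_1>\dots>\rho_n=0$, and each $\ell_j(i)/V_i$ is affine in $\rho_i$. Write $j^+$ for the successor of $j$ in $S$, and define
$$\Delta_n(i)=\ell_n(i)=V_i(G_n\rho_i+H_n),\qquad \Delta_j(i)=\ell_j(i)-\ell_{j^+}(i)=V_i(G_j\rho_i-H_j)\quad(j<n).$$
The formula for $\ell_n$ gives $G_n,H_n>0$. For $j<n$ we have $\Delta_j(j)>0>\Delta_j(j^+)$, so $G_j,H_j>0$ as well. It follows that $\Delta_j(i)>0$ for $i\le j$, and $\Delta_j(i)<0$ for $i\ge j^+$.

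At bus $i$, the positive $\Delta_j(i)$ are therefore those with $j\ge j_0$, for some $j_0\in S$. If $i\in S$, then $j_0=i$. Telescoping gives
$$\sum_{j\in S}\Delta_j(i)_+=\ell_{j_0}(i),\quad\text{which equals }1\text{ on }S\text{ and is less than }1\text{ off }S.\tag{5}$$

*Step 2: the load shape.* Put $N_n=1$ and $P_n=G_n/2$. For the other $j\in S$, in decreasing order, choose an integer $N_j\ge1$ with $P_j:=G_j/N_j<P_{j^+}$. Let $W=\sum_{j\in S}N_jP_j$.

The cycle has $N_j$ valley–peak pairs of type $j$, listed in decreasing order of $j$. With $Z$ large, the slots are:

| Slot | Duration | Load |
|---|---|---|
| Peak of type $j$ | $1$ | $Z+P_j$ |
| Valley of type $j<n$ | $1/\eta^2$ | $\eta(Z+H_j/N_j)$ |
| Valley of type $n$ | $W/(\eta^2P_n)$ | $\eta(Z-H_n-P_n)$ |

Since $\kappa\ge1$, each pair permits a full cycle.

Install capacity $\Lambda W$ at bus $n$. Fill it in the valley of type $n$, and release $\Lambda P_j$ in each peak of type $j$. Then $\lambda_i=V_ip-R_iU_n$. Indexing the prices of Lemma 2 by type, at bus $i$ we get
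$$a_j=V_i(Z+P_j\rho_i),\qquad z_j=V_i(Z+H_j/N_j)\ \ (j<n),\qquad z_n=V_i(Z-H_n-P_n\rho_i).$$
Each pair of type $j$ thus has margin $\Delta_j(i)/N_j$.

For large $Z$, the shape is positive and (3) holds at every bus. Its inequalities are strict, except that peaks of one type have equal prices and all peaks have price $V_nZ$ at bus $n$. By Lemma 2, $\sigma(\lambda_i)$ is the sum in (5).

*Step 3: the other buses.* Give each $i\in S\setminus\{n\}$ capacity $\epsilon\pi_i$. Let it run a full cycle in every pair of type $j\ge i$. Then make two corrections.

First, for each type, adjust the discharge of bus $n$ so that its peak price is again $V_nZ$. Let $B_n$ be its total discharge, replenished in the valley of type $n$.

Second, for $j\in S$ in decreasing order, adjust the common load of the type-$j$ valleys so that, at bus $j$, the margins of all pairs of type at least $j$ sum to $1$. This is one linear equation with nonzero coefficient $-N_jV_j/\eta$. It affects no peak price and no margin of another type.

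All corrections are $O(\epsilon)$. The equalities in (3) are preserved exactly, and its strict inequalities persist for small $\epsilon$. The strict signs of the margins at buses of $S$ also persist, as does the strict inequality in (5) off $S$.

Hence $\sigma(\lambda_i)=1$ on $S$ and $\sigma(\lambda_i)<1$ off $S$. Every device earns $1$ per unit capacity. So (2) holds with $\mu=1$, and Lemma 1 proves parts 1 and 2.

On the uniform line with $S=\{1,n\}$, take $\omega_1=n-\frac12$ and $\omega_n=\frac12$. Then $\ell_1(2)=0$ and $\ell_n(2)=4(n-1)/n^2<4/n$. This proves the last claim for small $\epsilon$. ∎

## APPENDIX C: PROOF OF THEOREM 2

Put $y_i=p-U_i/\alpha_i$ and $\bar y_i=F_i/A_i$. Then $\bar y_n=y_n$, and $\bar y_i$ is a convex combination of $y_i$ and $\bar y_{i+1}$. We first prove
$$\|\bar y_1\|\ge\|\bar y_2\|\ge\dots\ge\|\bar y_n\|.\tag{6}$$
This is analogous to the classical fact that a convex gradient flow has nonincreasing speed [10].

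By (2), $\langle U_i,\lambda_i-\lambda_j\rangle\ge0$ for all $i,j$. Apply this to $(i,i+1)$ and $(i+1,i)$. Since $\lambda_{i+1}-\lambda_i$ is a positive multiple of $\bar y_{i+1}$, we obtain
$$\langle y_i,\bar y_{i+1}\rangle\ge\langle y_{i+1},\bar y_{i+1}\rangle.\tag{7}$$
Let $D_i$ be the ball $\{z:\langle y_i,z\rangle\ge\|z\|^2\}$, which contains $y_i$. If $\bar y_{i+1}\in D_{i+1}$, then (7) gives $\bar y_{i+1}\in D_i$, and convexity gives $\bar y_i\in D_i$. Induction from $i=n$ shows that $\bar y_{i+1}\in D_i$ for every $i<n$. Therefore $\langle\bar y_i,\bar y_{i+1}\rangle\ge\|\bar y_{i+1}\|^2$, which implies (6).

*Part 1.* Let $C=\sum_{i\ge k}B_i^*$ and $\bar u=A_k^{-1}\sum_{i\ge k}U_i$. Then $\bar u\in(C/A_k)K$. For $j<k$,
$$\sum_{j\le i<k}(\alpha_i\bar u-U_i)=A_j(\bar y_j-\bar y_k).$$
Using (2), the definition of $\lambda_i$, and (6), we get
$$\mu\sum_{i<k}\Big(\frac{\alpha_iC}{A_k}-B_i^*\Big)\ \ge\ \sum_{i<k}\langle\lambda_i,\alpha_i\bar u-U_i\rangle=\sum_{j<k}r_jA_j^2\langle\bar y_j,\bar y_j-\bar y_k\rangle\ \ge\ 0 .$$
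Thus $(A_1-A_k)C/A_k\ge B_{\rm tot}-C$, as claimed.

*Part 2.* Put $A_{n+1}=0$. On $I_i=(A_{i+1},A_i]$, define $u(x)=U_i/\alpha_i$ and $\theta(x)=B_i^*/\alpha_i$. Let $\bar y(x)=p-x^{-1}\int_0^xu$.

On $I_i$, the vector $\bar y(x)$ lies on the segment from $\bar y_{i+1}$ to $\bar y_i$, and on $I_n$ it equals $\bar y_n$. By (6), $\|\bar y(x)\|\le\|\bar y_i\|$ whenever $x\le A_i$. Define
$$\hat u(x)=\int_0^1u(e^{-s}x)\,ds=\int_{x/e}^xu(\xi)\,\frac{d\xi}{\xi},\qquad\hat\theta(x)=\int_{x/e}^{A_1}\theta(\xi)\,\frac{d\xi}{\xi}.$$
Since $K$ is convex and contains $0$, we have $\hat u(x)\in\hat\theta(x)K$.

Give bus $i$ the capacity $\hat B_i=\int_{I_i}\hat\theta$ and the schedule $\int_{I_i}\hat u$. Because $\hat\theta$ is nonincreasing, $\hat B_i/\alpha_i$ is nondecreasing in $i$. By Fubini's theorem,
$$\sum_i\hat B_i=\int_0^{A_1}\theta(\xi)\,\frac{\min(e\xi,A_1)}{\xi}\,d\xi\le eB_{\rm tot}.$$
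The new flow on line $i$ is $A_i\int_0^1\bar y(e^{-s}A_i)\,ds$, whose norm is at most $\|F_i\|$. ∎

## APPENDIX D: TWO CRITERIA

The first criterion produces a gap.

**Lemma 3.** *Let $p=q+s\nu$, where $s>0$, $\sigma(q)>0$ and $\nu$ is best for $q$. If no schedule is best for both $p$ and $q$, then some three-bus line with shape $p$ has a gap.*

*Proof.* The function $f(\xi)=\sigma(p-\xi s\nu)$ is convex. On $[0,1]$ it satisfies $f(\xi)\ge f(1)+(1-\xi)s\|\nu\|^2$, so it is positive and strictly decreasing there. It is not affine on $[0,1]$, since otherwise a schedule best at an interior point would be best at both ends. Choose $\xi_1\in(0,1)$ such that $f$ is not affine on $[\xi_1,1]$.

A three-bus line is specified by points $(R_i,V_i)$ with $0<R_1<R_2<R_3$ whose successive slopes, starting from the origin, are positive and strictly decreasing. With $B=(0,0,s)$ and $U_3=s\nu$,
$$\lambda_i=V_ip-R_is\nu,\qquad\sigma(\lambda_i)=V_if(R_i/V_i).$$
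Take $(R_1,V_1)=(\xi_1,1)/f(\xi_1)$ and $(R_3,V_3)=(1,1)/f(1)$. The function $Vf(R/V)$ equals $1$ at both points. It is less than $1$ at their midpoint, because $f$ lies strictly below its chord on $(\xi_1,1)$.

The segment joining these points has slope in $(0,1)$, while $V_1/R_1>1$. Placing $(R_2,V_2)$ slightly above the midpoint therefore gives a valid line. On it, (2) holds with $\mu=1$, and $\sigma(\lambda_2)<1$.

Now increase $V_1$ slightly and keep the budget $s$. This changes only the $\alpha_i$. By continuity, the new optimum has $\mathrm{lmv}_2<\mu$, so $B_2^*=0$.

Suppose that also $B_1^*=0$. Then $B^*=(0,0,s)$. For this placement the unique optimal schedule is still $U_3=s\nu$, since it gives $\lambda_3=V_3q$. But $V_1f(R_1/V_1)$ has strictly increased, so $\sigma(\lambda_1)>1=\sigma(\lambda_3)$. This contradicts (2). Hence $B_1^*>0$. ∎

The second criterion gives monotonicity. A *flattening* of $p$ is a finite sequence $q_0=p$, $q_k=q_{k-1}-s_k\nu_k$ for $k=1,\dots,M$, where $s_k>0$ and $\nu_k\in K\setminus\{0\}$, such that
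$$\sigma(q_M)=0,\qquad\nu_k\text{ is best for }q_l\text{ whenever }l\ge k-1.\tag{8}$$
We allow $M=0$. This is a finite spectral decomposition of the kind studied in [8], [9].

**Lemma 4.** *If $p$ has a flattening, then (P1)–(P3) hold for every radial network and every scarce budget.*

*Proof.* Let $\mu>0$ be the multiplier of the optimum. By Lemma 1, it suffices to construct a solution of (2) with these properties.

*Step 1: a scalar obstacle problem.* Let $L$ be the network Laplacian with conductances $1/r_i$, grounded at the substation. Then $LV=\alpha$ and $(L\lambda)_i=\alpha_ip-U_i$, and $L^{-1}$ has nonnegative entries.

For $h\ge0$, consider the vectors $\phi\in\mathbb R^n$ with $\phi\le1$ and $L\phi\le h\alpha$. This set is closed, contains $0$, and is stable under componentwise maxima. It thus has a greatest element $\phi(h)$. The definition shows that each $\phi_i$ is nondecreasing and concave in $h$, and that $0\le\phi(h)\le hV$.

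Put $m(h)=h\alpha-L\phi(h)\ge0$. If $m_i(h)>0$, then $\phi_i(h)=1$, since otherwise $\phi_i$ could be raised. This has three consequences.

- Each $m_i$ is nondecreasing in $h$. Once it is positive, $\phi_i$ stays at $1$ while the neighboring values do not decrease.
- We have $L\phi(h)\ge0$. Hence $m(h)\le h\alpha$, and $\phi(h)$ is nondecreasing towards the leaves.
- The ratio $m_i(h)/\alpha_i$ is nondecreasing towards the leaves. Indeed, if $m_i(h)>0$ and $j\succ i$, then $\phi(h)=1$ at $j$ and all its neighbors, so $m_j(h)=h\alpha_j$.

*Step 2: the solution.* Put $h_l=\sigma(q_l)/\mu$. Applying (8) to $\nu_k$ gives
$$\mu(h_{k-1}-h_k)=s_k\|\nu_k\|^2>0.\tag{9}$$
For $k\ge2$, applying (8) to $\nu_{k-1}$ shows that the same quantity equals $s_k\langle\nu_k,\nu_{k-1}\rangle$. Hence $\|\nu_k\|\le\|\nu_{k-1}\|$.

Let $\gamma^k\ge0$ and $g^k\ge0$ be the difference quotients of $m$ and $\phi$ on $[h_k,h_{k-1}]$, so that $Lg^k=\alpha-\gamma^k$. Put $g^0=0$ and $g^{M+1}=V$. Concavity and $\phi(h)\le hV$ give $g^0\le g^1\le\dots\le g^{M+1}$. Define
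$$U_i=\sum_{k=1}^Ms_k\gamma_i^k\nu_k,\qquad B_i=\sum_{k=1}^Ms_k\gamma_i^k .$$
Then $U_i\in B_iK$, and
$$\lambda_i=V_iq_M+\sum_{k=1}^Ms_kg_i^k\nu_k=\sum_{l=0}^M(g_i^{l+1}-g_i^l)\,q_l.\tag{10}$$
The coefficients in the last sum are nonnegative, and the $q_l$ have a common best schedule. Summation by parts therefore gives
$$\sigma(\lambda_i)=\mu\sum_{k=1}^Mg_i^k(h_{k-1}-h_k)=\mu\,\phi_i(h_0)\le\mu.\tag{11}$$

If $\gamma_i^k>0$, then $\phi_i(h)=1$ for all $h\ge h_{k-1}$. So $g_i^l=0$ for $l\le k-1$, and (10) involves only $q_l$ with $l\ge k-1$. By (8) and (11), $\langle\lambda_i,\nu_k\rangle=\sigma(\lambda_i)=\mu$. This proves (2).

*Step 3: monotonicity.* Equation (11) gives (P3). By (9) and summation by parts, with the convention $\|\nu_0\|^{-2}=0$,
$$B_i=\mu\sum_{l=0}^{M-1}\big(\|\nu_{l+1}\|^{-2}-\|\nu_l\|^{-2}\big)\,m_i(h_l).$$
The weights are nonnegative and independent of $i$. Step 1 now gives (P2), which implies (P1). ∎

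## APPENDIX E: PROOF OF THEOREM 3

Statement 1 clearly implies statement 2.

*2 implies 3.* Faces containing $0$ need no proof. Let $\Phi$ be any other face, and choose $p$ whose set of best schedules is $\Phi$. Then $\sigma(p)>0$.

For $s>0$ and any $p'$, let $s\nu(p')$ be the projection of $p'$ onto $sK$, and put $q(p')=p'-s\nu(p')$. Then $\nu(p')$ is best for $q(p')$. Fix $s$ so small that $\sigma(q(p))>0$ and all best schedules for $q(p)$ lie in $\Phi$. In particular, $\nu(p)\in\Phi$.

Each vertex $y$ of $\Phi$ is the unique best schedule for some $p'$ arbitrarily close to $p$. By statement 2 and Lemma 3, $y$ is also best for $q(p')$. In the limit, it is best for $q(p)$. Both $p$ and $q(p)$ thus have constant inner product with the points of $\Phi$, and so does $\nu(p)=(p-q(p))/s$. Hence $\nu(p)$ is the point of the affine hull of $\Phi$ nearest to the origin.

*3 implies 1.* We construct a flattening of any $p$. Suppose $\sigma(q_{k-1})>0$. Let $\Phi_k$ be the face of best schedules for $q_{k-1}$, and let $\nu_k\in\Phi_k$ be the point given by statement 3. It is nonzero because $0\notin\Phi_k$.

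All points of $\Phi_k$ earn the same amount against $q_{k-1}-s\nu_k$. This amount tends to $-\infty$ as $s$ grows, while $\sigma\ge0$. So there is a first $s=s_k>0$ at which a vertex outside $\Phi_k$ also becomes best. The faces increase strictly, so the process ends with $\sigma(q_M)=0$, and (8) holds. Lemma 4 applies. ∎

## APPENDIX F: PROOF OF THEOREM 4

### A. The Failures

We give $p=q+s\nu$ as in Lemma 3, with $p$ and $q$ positive.

*Case $\eta=1$, $\kappa=1$.* Take
$$\tau=(4,1,\tfrac12,4),\quad q=(10,11,10,12),\quad\nu=(-\tfrac14,\tfrac12,-1,\tfrac14),\quad s=8,$$
so that $p=(8,15,2,14)$. For $u\in K$, the energies $E_t=\tau_tu_t$ sum to zero and satisfy $E_1\ge-1$, $E_3\ge-\frac12$ and $E_4\le1$. Hence
$$\langle q,u\rangle=-E_1-E_3+E_4\le\tfrac52,$$
with equality only for $u=\nu$. Against $p$, the feasible energies $(-1,1,-\frac12,\frac12)$ earn $\frac12$ more than $\nu$.

*Case $\eta<1$, $\kappa=\infty$.* Take $p$ from Section V and $s=120$. Let $\nu$ fill at night and release half of its energy in each peak. The two margins of $p$, $q$ and $p+q$ are $(90,45)$, $(15,-15)$ and $(105,30)$, and all three vectors satisfy (3). By Lemma 2, $\sigma(q)=15=\langle q,\nu\rangle$. Moreover,
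$$\sigma(p+q)=135<150=\sigma(p)+\sigma(q),$$
so no schedule is best for both $p$ and $q$.

*Case $\eta<1$, $\kappa=1$.* Take
$$\tau=(\tfrac12,\tfrac12,1),\quad q=\big(\eta(Z-1),\ \eta(Z+1),\ Z\big),\quad\nu=(-1,0,\eta/2),\quad s=4/\eta .$$
Choose $Z$ so large that $p>0$ and $\eta(Z+1)<Z$. A shape on three slots is always single-peak. The energy balance gives
$$\langle\lambda,d-c\rangle=\sum_t\tau_t\big[(\lambda_t-\lambda_3)d_t+(\eta\lambda_3-\lambda_t)c_t\big].$$
For $\lambda=q$, the coefficient of $c_1$ is positive, and those of $c_2,c_3,d_1,d_2$ are negative. So $\nu$ is the unique best schedule. For $\lambda=p$ we have $p_3=Z+2$, and the coefficient of $c_2$ is positive. The feasible schedule $(-1,-1,\eta)$ then earns more than $\nu$.

### B. The Positive Cases

By Lemma 4, it suffices to construct a flattening, and we may assume $\sigma(p)>0$. We merge blocks of equal values, as in the solution path of the one-dimensional fused lasso [11].

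In each case below, certain pairs of slots are *links*, oriented so that $p$ does not decrease along them. Let $\mathcal C$ be the cone of vectors that do not decrease along any link. The *blocks* of $q\in\mathcal C$ are the connected components formed by the links on which $q$ is constant. We will specify $\nu^\circ\in K$ with $\langle p,\nu^\circ\rangle\ge0$ and check two facts.

- **(a)** $\nu^\circ$ is best for each $q\in\mathcal C$ with $\langle q,\nu^\circ\rangle\ge0$.
- **(b)** If also $\langle q,\nu^\circ\rangle>0$, then averaging $\nu^\circ$ over each block of $q$, with weights $\tau_t$, gives a point of $K$.

When $\eta<1$, these facts are needed only for positive $q$.

Start from $q_0=p$. While $\langle q_{k-1},\nu^\circ\rangle>0$, let $\nu_k$ be the block average for $q_{k-1}$. Take the largest step $s_k$ for which $q_k\in\mathcal C$ and $\langle q_k,\nu^\circ\rangle\ge0$. The step is positive because $\nu_k$ is constant on blocks. It is finite because $\langle\nu_k,\nu^\circ\rangle=\|\nu_k\|^2>0$.

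Blocks never split, and each step either merges blocks or ends the process. For $l\ge k-1$, the vector $q_l$ is constant on the blocks of $q_{k-1}$. Hence $\langle q_l,\nu_k\rangle=\langle q_l,\nu^\circ\rangle=\sigma(q_l)$, and (8) holds.

*Case $\eta=1$, $\kappa=\infty$, any shape.* Link consecutive slots. Let $\nu^\circ$ have $b_t=1$ if the link points from $t$ to $t+1$, and $b_t=0$ otherwise. Lemma 2 with $w=q$ shows that it is best for every $q\in\mathcal C$. Blocks are arcs, and averaging over an arc interpolates $b$ linearly. This gives (b).

In the remaining cases $p$ is single-peak. List the slots in nonincreasing order of $p$, breaking ties so that every initial segment is an arc. Link each slot to its predecessor in the list.

*Case $\eta=1$, $\kappa<\infty$.* Let $D=\sum_t\tau_t$. Over an arc of duration $x$, any schedule releases net energy at most
$$\psi(x)=\min\{1,\ \kappa x,\ \kappa(D-x)\}.$$
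Define $\nu^\circ$ by requiring equality on every initial segment. Both $\nu^\circ$ and its block averages consist of difference quotients of the concave function $\psi$. They have zero mean, magnitude at most $\kappa$, and total discharge at most $1$, so they lie in $K$. Summation by parts along the list shows that $\nu^\circ$ is best for every $q\in\mathcal C$.

*Case $\eta<1$, $\kappa=\infty$.* Let $\nu^\circ$ fill in the last listed slot and empty in the first. For $q\in\mathcal C$, it earns $\max q-\eta^{-1}\min q$. If this were negative for $p$, Lemma 2 with the constant $w=\max p$ would give $\sigma(p)=0$.

For (a), apply Lemma 2 with $w_t=\max(q_t,\eta^{-1}\min q)$. This $w$ is single-peak, and its total rise is $\langle q,\nu^\circ\rangle$.

For (b), the first and last blocks are distinct because $\max q>\min q$. The average is one full cycle spread over these two blocks, so it lies in $K$. Finally, each step raises $\min q$, so every $q_k$ is positive. ∎

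## REFERENCES

[1] Y. Tang and S. H. Low, "Optimal placement of energy storage in distribution networks," *IEEE Trans. Smart Grid*, vol. 8, no. 6, 2017.

[2] Y. Tang and S. H. Low, "Optimal placement of energy storage in distribution networks," in *Proc. 55th IEEE Conf. Decision and Control*, 2016.

[3] C. Thrampoulidis, S. Bose, and B. Hassibi, "Optimal placement of distributed energy storage in power networks," *IEEE Trans. Automatic Control*, vol. 61, no. 2, pp. 416–429, 2016.

[4] S. Bose and E. Bitar, "The marginal value of networked energy storage," arXiv:1612.01646, 2016.

[5] J. Qin, I. Yang, and R. Rajagopal, "Submodularity of energy storage placement in power networks," in *Proc. 55th IEEE Conf. Decision and Control*, 2016, pp. 686–693.

[6] A. Zocca and B. Zwart, "Minimizing heat loss in DC networks using batteries," arXiv:1607.06040, 2016.

[7] R. Sun, E. Wei, and L. Yi, "Optimal battery placement in power grid," arXiv:2507.10123, 2025.

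[8] M. Burger, G. Gilboa, M. Moeller, L. Eckardt, and D. Cremers, "Spectral decompositions using one-homogeneous functionals," arXiv:1601.02912, 2016.

[9] L. Bungert, M. Burger, A. Chambolle, and M. Novaga, "Nonlinear spectral decompositions by gradient flows of one-homogeneous functionals," arXiv:1901.06979, 2019.

[10] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[11] J. Friedman, T. Hastie, H. Höfling, and R. Tibshirani, "Pathwise coordinate optimization," *Annals of Applied Statistics*, vol. 1, no. 2, pp. 302–332, 2007.
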